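# The least variable D-BMAP with $n$ phases, and Fano factor bounds for the discrete-time D-BMAP/G/$\infty$ queueing model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far below the Poisson level an arrival process with $n$ phases can push the variance of the discrete-time D-BMAP/G/$\infty$ queue. We determine exactly the least asymptotic variance of an irreducible D-BMAP with at most $n$ phases and rate $\lambda$. It is a piecewise cubic function of $\lambda$ that vanishes at the fractions with denominator at most $n$. It is of order $n^{-3}$ precisely when $\lambda$ is badly approximable, whereas the continuous-time minimum is $\lambda/n$. We then determine the least stationary variance of the customer number to within $1/4$, uniformly in $n$ and $\lambda$, when the service time has finite mean and is deterministic or has a non-increasing mass function.

## 1 Introduction

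An infinite-server queue with Poisson input has a Poisson number of customers. Its Fano factor, the ratio of variance to mean, is therefore $1$. Liao and Li [1] solved the discrete-time model with batch Markovian arrivals (D-BMAP), and observed that even the one-phase model M/M/$\infty$ has a Fano factor below $1$. Slotted time thus supplies some regularity by itself. How much more can $n$ phases supply?

In continuous time the answer goes back to Aldous and Shepp [2], who proved that the Erlang law is the least variable phase-type law of order $n$. O'Cinneide [3] extended this to the convex order. The corresponding bound on the variance of the arrival count per unit time is $\lambda/n$, and related bounds appear in enzyme kinetics [4].

In discrete time the closest result is Telek's minimal coefficient of variation for discrete phase-type laws [5], which settles the question for renewal arrivals. The least variance per slot is then $\lambda(1/n-\lambda)$ for $\lambda\le 1/n$. For $1/n<\lambda\le1$ it is $\lambda^3\{1/\lambda\}(1-\{1/\lambda\})$, where braces denote the fractional part, so further phases bring no improvement. At the other extreme are Hajek's evenly spaced sequences [6]. Their counts have bounded variance, but finitely many phases cannot generate them when $\lambda$ is irrational.

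Here we find the exact minimum over all irreducible D-BMAPs with at most $n$ phases, allowing arbitrary correlations and batches with finite second moment. The proof replaces the arrival process by a randomly rounded rotation of the circle, and then studies the cycles of a graph on the torus.

For the queue, this gives the least variance to within $1/4$ when the service time has finite mean and is deterministic or has a non-increasing mass function. For other service laws with finite mean we obtain the upper bound, and a matching asymptotic lower bound for each fixed arrival process. We do not determine the bounded correction term.

Section 2 fixes the notation, and Section 3 develops the rounding dynamics. Section 4 contains the main results. Section 5 gives examples and the comparison with continuous time.

## 2 Discrete-time D-BMAP/G/$\infty$ with $n$ phases

A D-BMAP is given by $D(z)=\sum_l\mathbf D_lz^l$. The $(i,j)$ entry of $\mathbf D_l$ is the probability of moving from phase $i$ to phase $j$ with a batch of size $l$. Let $I_s$ be the phase in slot $s$, and let $A_s$ be the batch attached to the transition $I_s\to I_{s+1}$. Put $S_t=A_0+\dots+A_{t-1}$.

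**Definition 1.** For $\lambda>0$, let $\mathcal M_n(\lambda)$ be the class of stationary D-BMAPs with at most $n$ phases, irreducible $P=D(1)$, $\mathbb EA_0=\lambda$ and $\mathbb EA_0^2<\infty$. The *asymptotic variance* of such a process is $\sigma^2=\lim_t\operatorname{Var}(S_t)/t$.

By irreducibility there is a function $h$ on the phases with
$$\mathbb E[A_0+h(I_1)\mid I_0=i]=h(i)+\lambda .\tag{1}$$
The variables $\xi_s=A_s-\lambda+h(I_{s+1})-h(I_s)$ are stationary martingale differences. Hence the limit in Definition 1 exists, and $\sigma^2=\mathbb E\xi_0^2$.

Service times are independent copies of a variable $Y\in\{1,2,\dots\}$, independent of the arrivals. A customer arriving in slot $s$ is counted in slots $s,\dots,s+Y-1$. We write $Y'$ for an independent copy of $Y$, and $N$ for the stationary customer number.

**Definition 2.** Let $\Phi(j)=\mathbb P(Y>j)$, and set
$$\mu=\sum_{j\ge0}\Phi(j)=\mathbb EY,\qquad \mu_2=\sum_{j\ge0}\Phi(j)^2=\mathbb E\min(Y,Y').$$
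We always assume $\mu<\infty$.

Given the arrivals, $N$ is a sum of independent $\mathrm{Binomial}(A_{-j},\Phi(j))$ variables. Autocovariances are symmetric in time, so
$$\mathbb EN=\lambda\mu,\qquad \operatorname{Var}N=\lambda(\mu-\mu_2)+\operatorname{Var}Z,\qquad Z=\sum_{j\ge0}\Phi(j)A_j .\tag{2}$$

## 3 Rounding dynamics for the arrival process

Let $\Lambda\subset\mathbb R$ be a nonempty set, invariant under integer translations, with at most $n$ points in $[0,1)$. For $x\in\Lambda$, let $x^+$ be the next point of $\Lambda$, and let $f(x)$ be the largest point of $\Lambda$ not exceeding $x+\lambda$.

**Definition 3.** The *rounding chain* $(X_s)$ on $\Lambda$ moves from $x$ to $f(x)$ or $f(x)^+$, with the probabilities that give mean $x+\lambda$. If it is irreducible modulo $1$, the stationary D-BMAP with phase $\{X_s\}$ and batches $\lfloor X_{s+1}\rfloor-\lfloor X_s\rfloor$ is called a *rounding process*.

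A rounding process belongs to $\mathcal M_n(\lambda)$ and has $\xi_s=X_{s+1}-X_s-\lambda$. Its batches equal $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$, because $x+\lfloor\lambda\rfloor$ and $x+\lceil\lambda\rceil$ lie in $\Lambda$.

The following martingale comparison is in the spirit of [2, 3].

**Lemma 1.** For every process in $\mathcal M_n(\lambda)$ there is a rounding process in $\mathcal M_n(\lambda)$ whose asymptotic variance is no larger. This remains true if the given process is allowed negative integer batches.

*Proof.* Put $U_s=S_s+h(I_s)$, and let $\Lambda$ consist of the integer translates of the values of $h$. Then $U_s\in\Lambda$, and $U_s-\lambda s$ is a martingale.

For a convex function $\varphi$ of at most quadratic growth, let $\bar\varphi$ be its piecewise linear interpolant on $\Lambda$, and set $T\varphi(x)=\bar\varphi(x+\lambda)$. Both functions are again convex with at most quadratic growth. Jensen's inequality gives
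$$\mathbb E\varphi(U_{s+1})=\mathbb E\bar\varphi(U_{s+1})\ge\mathbb E\,T\varphi(U_s).$$
On $\Lambda$, the operator $T$ is the transition operator of the rounding chain. Starting that chain at $X_0=U_0$ and iterating, we obtain $\mathbb E\varphi(U_t)\ge\mathbb E\varphi(X_t)$. For $\varphi(x)=(x-\lambda t)^2$ this reads
$$\sigma^2\ge\frac1t\sum_{s<t}\mathbb E(X_{s+1}-X_s-\lambda)^2 .$$
As $t\to\infty$, the right side tends to a convex combination of the asymptotic variances of the recurrent classes modulo $1$. One of these is at most $\sigma^2$. A recurrent class is closed, so the chain restricted to it is the rounding chain of that class. $\square$

For the rest of this section we fix a rounding process, and assume that $\lambda$ is not a fraction with denominator at most $n$.

Two transitions of the rounding chain can cross in space-time when two points are sent into the same gap of $\Lambda$. We remove these crossings by splitting a step into smaller moves. Give each point $(s,x)\in\mathbb Z\times\Lambda$ two outgoing edges:

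- The first leads to $(s+1,f(x))$.
- The second leads to $(s,x^+)$ if $f(x^+)=f(x)$, and is then called *instantaneous*. Otherwise it leads to $(s+1,f(x)^+)$.

The quantity $x-\lambda s$ does not increase along the first edge and strictly increases along the second. Assign the unique probabilities that make it a martingale, and delete edges of probability zero.

**Definition 4.** Let $\Gamma$ be the quotient of this graph by $\mathbb Z^2$. A *cycle* is a simple directed cycle of $\Gamma$, regarded as a set of edges. Cycles are *disjoint* if they share no vertex. The *class* $(t_C,a_C)\in\mathbb Z^2$ of a cycle $C$ is the displacement of its lift, and its *discrepancy* is $d_C=\lambda t_C-a_C$.

Instantaneous edges keep $f$ constant, while $f(x+1)=f(x)+1$. Hence they cannot form a cycle. A walk started at $(s,x)$ therefore reaches time $s+1$ after boundedly many moves. It arrives at $f(x)$ or $f(x)^+$, with mean position $x+\lambda$, so it performs exactly one rounding step. In particular, $\Gamma$ is strongly connected.

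We write $k(t)=\lfloor n/t\rfloor$.

**Lemma 2.** Every cycle satisfies $1\le t_C\le n$ and $d_C\neq0$. Disjoint cycles have the same class. At most $k(t)$ cycles of class $(t,a)$ are pairwise disjoint.

*Proof.* The number $t_C$ counts the non-instantaneous edges of $C$. It is therefore positive and at most the number of vertices of $C$. Together with the assumption on $\lambda$, this proves the first and third statements.

Draw the edges as straight segments in the plane. Instantaneous edges join consecutive vertices on a line $s=\text{const}$. Let $x<x'$. A non-instantaneous edge from $(s,x)$ ends at height at most $f(x^+)\le f(x')$, whereas one from $(s,x')$ ends at height at least $f(x')$. So edges meet only at endpoints, and $\Gamma$ is embedded in the torus $\mathbb R^2/\mathbb Z^2$.

Two disjoint, homologically nontrivial simple closed curves on a torus have the same homology class up to sign. The condition $t_C\ge1$ fixes the sign. $\square$

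Now let every vertex of $\Gamma$ independently choose one outgoing edge, with the assigned probabilities. A cycle is *selected* if all its edges are chosen. The selected cycles are pairwise disjoint, and there is always at least one.

**Definition 5.** Let $w_C$ be the probability that $C$ is selected, and $y_C$ the probability that it is the only selected cycle. For $C\ne C'$, let $y_{CC'}$ be the probability that exactly $C$ and $C'$ are selected.

Strong connectivity gives $y_C>0$ for every cycle. The next lemma combines two standard tools: the expansion of a determinant over such random choices (see [7]), and the computation of a diffusion constant from a characteristic polynomial (see [8]).

**Lemma 3.** We have $\sum_Cy_Cd_C=0$ and
$$\sigma^2\sum_Cy_Ct_C=\sum_Cy_Cd_C^2-\sum_{C\ne C'}y_{CC'}\,d_Cd_{C'},\tag{3}$$
where the last sum is over ordered pairs.

*Proof.* Multiply the probability of each edge with displacement $(t,a)$ by $e^{\theta(\lambda t-a)-\zeta t}$. The resulting adjacency matrix is $M=M_0+e^{-\zeta}M_1$, where the instantaneous part $M_0$ is nilpotent. Thus
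$$\det(\mathbf I-M)=\det\bigl(\mathbf I-e^{-\zeta}R(\theta)\bigr),\qquad R(\theta)=(\mathbf I-M_0)^{-1}M_1,$$
and $R(\theta)_{ij}=\mathbb E[e^{-\theta\xi_0};I_1=j\mid I_0=i]$.

The row sums of $R(\theta)$ are $1+\frac12\theta^2\mathbb E[\xi_0^2\mid I_0=i]+O(\theta^3)$. Its Perron root $e^{\zeta(\theta)}$ is the average of these sums against the normalized left Perron vector, which is analytic in $\theta$. Hence $\zeta(\theta)=\frac12\sigma^2\theta^2+O(\theta^3)$.

Expanding the determinant over families $\mathcal F$ of pairwise disjoint cycles gives
$$\det(\mathbf I-M)=\sum_{\mathcal F}\prod_{C\in\mathcal F}\bigl(-w_Ce^{\theta d_C-\zeta t_C}\bigr)=\mathbb E\prod_{C\text{ selected}}\bigl(1-e^{\theta d_C-\zeta t_C}\bigr).$$
At $\zeta=\zeta(\theta)$ the left side vanishes, and each factor on the right equals
$$-\theta d_C+\tfrac12\theta^2(\sigma^2t_C-d_C^2)+O(\theta^3).$$
The coefficients of $\theta$ and $\theta^2$ give the two identities. $\square$

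Call a cycle positive or negative according to the sign of $d_C$. Let $W_+$ and $W_-$ be the sums of $y_C$ over the two kinds. Both are positive by Lemma 3.

By Lemma 2, disjoint cycles have equal discrepancies, so they lower the variance in (3). The following lemma limits this effect.

**Lemma 4.** If $C$ and $C'$ are disjoint positive cycles, then $y_{CC'}\le y_Cy_{C'}/W_-$. For disjoint negative cycles the same holds with $W_+$.

*Proof.* For a set $\mathcal A$ of cycles, let $Q(\mathcal A)$ be the probability that no member of $\mathcal A$ is selected. Then
$$Q(\mathcal A\cap\mathcal B)\,Q(\mathcal A\cup\mathcal B)\le Q(\mathcal A)\,Q(\mathcal B).\tag{4}$$
This log-submodularity is known from work on the Lovász local lemma [9, 10]. A proof is included in Appendix A.

Let $\mathcal A$ and $\mathcal B$ consist of the cycles disjoint from $C$ and from $C'$, respectively. By independence,
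$$y_C=w_CQ(\mathcal A),\qquad y_{C'}=w_{C'}Q(\mathcal B),\qquad y_{CC'}=w_Cw_{C'}Q(\mathcal A\cap\mathcal B).$$
All cycles in $\mathcal A\cup\mathcal B$ are positive by Lemma 2, so $Q(\mathcal A\cup\mathcal B)\ge W_-$. Now apply (4). The negative case is identical. $\square$

## 4 Main Results

**Definition 6.** If $\lambda$ is a fraction with denominator at most $n$, put $V_n(\lambda)=0$. Otherwise let $p/q<\lambda<p'/q'$ be the nearest reduced fractions with denominators at most $n$, and put
$$\varepsilon=q\lambda-p,\qquad\varepsilon'=p'-q'\lambda,\qquad
V_n(\lambda)=\varepsilon\varepsilon'\left(\frac{\varepsilon}{\lfloor n/q'\rfloor}+\frac{\varepsilon'}{\lfloor n/q\rfloor}\right).\tag{5}$$

Neighbouring Farey fractions satisfy $p'q-pq'=1$ and $q+q'>n$ [11, Ch. III]. In particular $q'\varepsilon+q\varepsilon'=1$. For $1\le t\le n$ we have $t/n\le1/k(t)<2t/n$, and therefore
$$\frac{\varepsilon\varepsilon'}{n}\le V_n(\lambda)<\frac{2\varepsilon\varepsilon'}{n}.\tag{6}$$

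We first compare the Farey neighbours with any other pair of classes.

**Lemma 5.** Let $t_1,t_2\in\{1,\dots,n\}$ and $a_1,a_2\in\mathbb Z$. Suppose that $d_1=\lambda t_1-a_1$ and $d_2=a_2-\lambda t_2$ are positive. Then
$$\frac{d_1}{k(t_2)}+\frac{d_2}{k(t_1)}\ge V_n(\lambda)\left(\frac{t_1}{d_1}+\frac{t_2}{d_2}\right).$$

*Proof.* We may assume $V_n(\lambda)>0$. We must show that $\Psi\ge V_n(\lambda)$, where
$$\Psi=d_1d_2\,\frac{d_1/k(t_2)+d_2/k(t_1)}{d_1t_2+d_2t_1}\ge\frac{d_1d_2}{n}.$$
The vectors $(q,p)$ and $(q',p')$ form a basis of $\mathbb Z^2$. Since $a_1/t_1\le p/q$ and $a_2/t_2\ge p'/q'$, we can write
$$(t_1,a_1)=u(q,p)-b(q',p'),\qquad (t_2,a_2)=v(q',p')-c(q,p)$$
with integers $u,v\ge1$ and $b,c\ge0$. Then $d_1=u\varepsilon+b\varepsilon'$ and $d_2=v\varepsilon'+c\varepsilon$.

If $uv\ge2$, then $\Psi\ge2\varepsilon\varepsilon'/n$, and (6) finishes the proof.

Let $u=v=1$. By symmetry assume $q\ge q'$, and put $m=k(q')$. The condition $t_2\ge1$ forces $c=0$, and then $d_1t_2+d_2t_1=1$. Hence
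$$\Psi=\frac{\varepsilon'(\varepsilon+b\varepsilon')^2}{m}+\frac{\varepsilon'^2(\varepsilon+b\varepsilon')}{k(t_1)}\ge\varepsilon\varepsilon'\left[\frac{\varepsilon}{m}+\varepsilon'\left(\frac{2b}{m}+\frac1{k(t_1)}\right)\right].$$
For $b=0$ the right side is $V_n(\lambda)$. For $b\ge1$ it is larger, because
$$\frac{2b}{m}+\frac1{k(t_1)}\ge\frac{2bq'+(q-bq')}{n}\ge\frac{q+q'}{n}>1 .\qquad\square$$

**Theorem 1.** For every $n\ge1$ and $\lambda>0$,
$$\min_{\mathcal M_n(\lambda)}\sigma^2=V_n(\lambda).$$
The minimum is attained by a rounding process, and hence by a process with single arrivals when $\lambda\le1$. The lower bound also holds if negative integer batches are allowed.

*Proof.* If $\lambda=p/q$ with $q\le n$, a deterministic cycle of $q$ phases carrying $p$ arrivals has $\sigma^2=0$. Lemma 1 then supplies a rounding process with the same value. Assume from now on that $\lambda$ is not of this form.

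*Lower bound.* By Lemma 1 it suffices to consider a rounding process. By Lemma 3, the sum of $y_C|d_C|$ has the same value $\kappa>0$ over the positive cycles as over the negative cycles. Thus $\nu(C)=y_C|d_C|/\kappa$ is a probability distribution on each of the two kinds. Denote the corresponding averages by $\langle\cdot\rangle_+$ and $\langle\cdot\rangle_-$. Then
$$\sum_Cy_Cd_C^2=\kappa\bigl(\langle|d|\rangle_++\langle|d|\rangle_-\bigr),\qquad
\sum_Cy_Ct_C=\kappa\bigl(\langle t/|d|\rangle_++\langle t/|d|\rangle_-\bigr).\tag{7}$$
Jensen's inequality also gives $W_\pm=\kappa\langle1/|d|\rangle_\pm\ge\kappa/\langle|d|\rangle_\pm$.

We use the Motzkin–Straus inequality [12]. If a graph has no clique with more than $k$ vertices, and its vertices carry nonnegative weights of total mass $s$, then the sum of the products of weights over ordered adjacent pairs is at most $(1-1/k)s^2$.

Apply it to the cycles of one class $(t,a)$, with disjointness as adjacency. By Lemma 2 we may take $k=k(t)$, and no disjoint pair involves two different classes. Summing over the positive classes and using $s^2\le s$, we get
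$$\sum_{\substack{C,C'\text{ positive}\\\text{and disjoint}}}\nu(C)\nu(C')\le1-\langle1/k(t)\rangle_+ .$$
Lemma 4 now yields
$$\sum_{\substack{C\ne C'\\\text{positive}}}y_{CC'}d_Cd_{C'}\le\frac{\kappa^2}{W_-}\bigl(1-\langle1/k(t)\rangle_+\bigr)\le\kappa\langle|d|\rangle_-\bigl(1-\langle1/k(t)\rangle_+\bigr).$$
The same bound holds with the signs exchanged, and pairs of opposite signs have $y_{CC'}=0$. Inserting these bounds and (7) into (3) gives
$$\sigma^2\bigl(\langle t/|d|\rangle_++\langle t/|d|\rangle_-\bigr)\ge\langle|d|\rangle_+\langle1/k(t)\rangle_-+\langle|d|\rangle_-\langle1/k(t)\rangle_+ .$$
Average Lemma 5 over a positive and a negative cycle drawn independently from $\nu$. This shows that the right side is at least $V_n(\lambda)$ times the bracket on the left. Hence $\sigma^2\ge V_n(\lambda)$.

*Attainment.* Assume $q\ge q'$. In the other case, exchange primed and unprimed symbols, which only reverses the sign of the excess computed below. We have $k(q)=1$. Put $m=k(q')$. Since $mq'\le q+q'-1\le qq'$, we have $m\le q$. So there are integers $b_1,\dots,b_m\in[1,q']$ with sum $\min(q,mq')$.

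Take a directed cycle of $q$ phases, and choose on it disjoint runs of $b_1,\dots,b_m$ consecutive phases. Join the last phase of run $i$ back to its first phase by a return path through $q'-b_i$ new phases. This creates $m$ disjoint loops of length $q'$. The total number of phases is $\max(q,mq')\le n$.

Put a batch of size $p'$ on the first edge of each return path. Mark the edge of the original cycle that leaves the last phase of run $1$, and put a batch of size $p$ on it. All other batches are zero. At the end of each run, take the return path with probability $\beta$, where
$$\frac{m\beta}{1-\beta}=\frac{\varepsilon}{\varepsilon'}.$$

Between two traversals of the marked edge the chain makes $K$ loops, where $K$ is a sum of $m$ independent geometric variables. Thus
$$\mathbb EK=\frac{\varepsilon}{\varepsilon'},\qquad\operatorname{Var}K=\frac{\varepsilon}{\varepsilon'}+\frac{\varepsilon^2}{m\varepsilon'^2}.$$
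This regeneration period lasts $q+Kq'$ slots, with mean $1/\varepsilon'$, and contains $p+Kp'$ arrivals. The excess of its arrivals over $\lambda$ times its length is $K\varepsilon'-\varepsilon$, which has mean zero. So the rate is $\lambda$, and the renewal–reward variance formula gives
$$\sigma^2=\frac{\operatorname{Var}(K\varepsilon')}{1/\varepsilon'}=\varepsilon\varepsilon'^2+\frac{\varepsilon^2\varepsilon'}{m}=V_n(\lambda).$$
By Lemma 1, a rounding process attains this value too. $\square$

The process with $m$ loops is also optimal on the scale of large deviations. Write $D_*(z)$ for its generating function and $\operatorname{sp}$ for the spectral radius.

**Corollary 1.** Let $V_n(\lambda)>0$. Consider a process in $\mathcal M_n(\lambda)$ whose $D(z)$ converges for $|z|<z_0$, where $z_0>1$. Then $\operatorname{sp}D(z)\ge\operatorname{sp}D_*(z)$ for all $0<z<z_0$.

*Proof.* Put $\ell(\theta)=\log\operatorname{sp}D(e^\theta)$, and define $\ell_*$ likewise. Then $\ell'(\theta)$ and $\ell''(\theta)$ are the rate and asymptotic variance of the exponentially tilted D-BMAP, which has the same phases. Theorem 1 gives $\ell''\ge V_n(\ell')$.

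Tilting $D_*$ multiplies the probabilities of all $m$ loops by a common factor. It therefore produces the same construction for another rate in $(p/q,p'/q')$, and so $\ell_*''=V_n(\ell_*')$.

The function $V_n$ is Lipschitz, and $\ell'(0)=\ell_*'(0)$. Comparison for differential inequalities gives $\ell'\ge\ell_*'$ for $\theta\ge0$ and $\ell'\le\ell'_*$ for $\theta\le0$. Integrating from $\ell(0)=\ell_*(0)=0$ proves the claim. $\square$

We now return to the queue.

**Theorem 2.** Let $\mu<\infty$, and put $L=\lambda(\mu-\mu_2)+V_n(\lambda)\mu_2$.

1. For every service law, some process in $\mathcal M_n(\lambda)$ has $\operatorname{Var}N\le L+\frac14$.
2. If the service law is geometric, or a mixture of geometric laws, then every process in $\mathcal M_n(\lambda)$ has $\operatorname{Var}N\ge L$.
3. If $\mathbb P(Y=t)\ge\mathbb P(Y-Y'=t)$ for all $t\ge1$, then every process in $\mathcal M_n(\lambda)$ has $\operatorname{Var}N\ge L-\frac14$. This condition holds for deterministic service and for every non-increasing mass function on $\{1,2,\dots\}$.
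4. For a fixed process in $\mathcal M_n(\lambda)$ and every service law,
$$\operatorname{Var}N=L+\bigl(\sigma^2-V_n(\lambda)\bigr)\mu_2+O(\sqrt{\mu_2}),$$
with a constant that depends only on the process.

*Proof.* By (2), it suffices to compare $\operatorname{Var}Z$ with $V_n(\lambda)\mu_2$. Since $Z=\sum_t\mathbb P(Y=t)S_t$, we have
$$Z-\lambda\mu=\sum_{j\ge0}\Phi(j)\xi_j+\sum_{t\ge1}\mathbb P(Y=t)\bigl(h(I_0)-h(I_t)\bigr).\tag{8}$$

*Part 4.* The first sum in (8) has second moment $\sigma^2\mu_2$. The second is bounded in absolute value by $\max h-\min h$. Since $\mu_2\ge1$, the claim follows.

*Part 1.* Take an optimal rounding process, and translate its set $\Lambda$ by $\tau\in[0,1)$. This gives another optimal process with the same variables $\xi_j$. The difference $h(I_0)-h(I_t)$ becomes $\{X_0+\tau\}-\{X_t+\tau\}$.

For a fixed path, this function of $\tau$ has integral zero and takes at most two values, which differ by $1$. Its norm in $L^2(d\tau)$ is therefore at most $1/2$. So the second sum in (8) also has integral zero and norm at most $1/2$. Squaring (8), integrating over $\tau$ and taking expectations gives
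$$\int_0^1\operatorname{Var}Z\,d\tau\le V_n(\lambda)\mu_2+\tfrac14 .$$
Some value of $\tau$ satisfies the required bound.

*Part 2.* Let $\gamma_j=\operatorname{Cov}(A_0,A_j)$, and fix $\alpha\in[0,1)$. After each transition, with probability $1-\alpha$, replace the phase by an independent sample from its stationary law. The modified process lies in $\mathcal M_n(\lambda)$ and has autocovariances $\alpha^{|j|}\gamma_j$. Theorem 1 gives
$$\sum_{j\in\mathbb Z}\alpha^{|j|}\gamma_j\ge V_n(\lambda).\tag{9}$$
We have $\operatorname{Var}Z=\sum_{j\in\mathbb Z} r(|j|)\gamma_j$, where $r(j)=\sum_{i\ge0}\Phi(i)\Phi(i+j)$ is summable. If $\Phi(j)=\int\alpha^j\rho(d\alpha)$, then
$$r(j)=\iint\alpha^j\,\frac{\rho(d\alpha)\rho(d\alpha')}{1-\alpha\alpha'} .$$
The measure in this integral has total mass $r(0)=\mu_2$. Integrating (9) against it gives $\operatorname{Var}Z\ge V_n(\lambda)\mu_2$.

*Part 3.* We first prove that
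$$\operatorname{Var}S_t\ge tV_n(\lambda)-\tfrac14\qquad(t\ge1).\tag{10}$$
Let $H_j(i)=\mathbb E[S_j-\lambda j\mid I_0=i]$ and $g=\frac1t\sum_{j=0}^{t-1}H_j$. The functional $\mathcal E(H)=\mathbb E\operatorname{Var}(A_0+H(I_1)\mid I_0)$ is convex. Decomposing $S_t$ into the increments of its Doob martingale, we find
$$\operatorname{Var}S_t=\mathbb EH_t(I_0)^2+\sum_{j=0}^{t-1}\mathcal E(H_j)\ge\mathbb EH_t(I_0)^2+t\,\mathcal E(g).$$
Averaging the identities $\mathbb E[A_0+H_j(I_1)\mid I_0=i]=\lambda+H_{j+1}(i)$ gives
$$\mathbb E[A_0+g(I_1)\mid I_0=i]=g(i)+\lambda+H_t(i)/t .$$

To each batch leaving phase $i$, add an independent variable with mean $-H_t(i)/t$, supported on two consecutive integers. Its variance is at most $|H_t(i)|/t$. The new process has integer batches and rate $\lambda$, and $g$ solves its equation (1). Theorem 1 therefore gives $V_n(\lambda)\le\mathcal E(g)+\mathbb E|H_t(I_0)|/t$. Since $x^2-|x|\ge-\frac14$, inequality (10) follows.

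By stationarity, $2\operatorname{Cov}(S_t,S_u)=\operatorname{Var}S_t+\operatorname{Var}S_u-\operatorname{Var}S_{|t-u|}$. Hence
$$\operatorname{Var}Z=\sum_{t\ge1}c_t\operatorname{Var}S_t,\qquad c_t=\mathbb P(Y=t)-\mathbb P(Y-Y'=t).$$
The series converges absolutely because $\operatorname{Var}S_t=O(t)$. By hypothesis $c_t\ge0$. Moreover $\sum c_t\le1$ and $\sum tc_t=\mathbb E\min(Y,Y')=\mu_2$. So (10) gives the claimed bound.

Finally, $\mathbb P(Y-Y'=t)=\sum_u\mathbb P(Y=u)\mathbb P(Y=u+t)$. This vanishes for deterministic service, and it is at most $\mathbb P(Y=t)$ when the mass function is non-increasing. $\square$

Part 4 describes slow service of any shape. Along a sequence of service laws with $\mu\to\infty$ and $\mu_2/\mu\to\eta$, the Fano factor for a fixed arrival process tends to $1-\eta(1-\sigma^2/\lambda)$. This is the familiar heavy-traffic peakedness formula [13]. By Theorem 1, the least such limit over $\mathcal M_n(\lambda)$ is exactly $1-\eta\,(1-V_n(\lambda)/\lambda)$.

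## 5 Examples

First take geometric service, $\Phi(j)=\alpha^j$. Let $F_n$ be the infimum of the Fano factor over $\mathcal M_n(\lambda)$. Theorem 2 gives
$$0\le F_n-\frac{\alpha+V_n(\lambda)/\lambda}{1+\alpha}\le\frac{1}{4\,\mathbb EN}.$$
For $n=1$ and $\lambda<1$ we have $V_1(\lambda)=\lambda(1-\lambda)$. The lower bound is then $1-\lambda/(1+\alpha)$, and the discrete-time M/M/$\infty$ queue attains it. (The formulas of [1] omit the batch of the current slot, which changes this value to $1-\lambda\alpha/(1+\alpha)$.)

Next take $\lambda=2/5$. Formula (5) and the renewal minimum from [5] give the following asymptotic variances.

| $n$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| best renewal process | $6/25$ | $1/25$ | $2/125$ | $2/125$ | $2/125$ |
| best D-BMAP | $6/25$ | $1/25$ | $2/125$ | $3/250$ | $0$ |

For $n=4$, the construction in Theorem 1 is
$$D_*(z)=\begin{bmatrix}0&1&0&0\\ z/3&0&2/3&0\\ 2z/3&0&0&z/3\\ 0&0&1&0\end{bmatrix}.$$
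Its inter-arrival times are $2$ or $3$, as in the best renewal process. The fourth phase makes the number of short gaps between two long gaps negative binomial instead of geometric.

We finally compare discrete and continuous time. For $\lambda<1/n$, formula (5) reduces to $V_n(\lambda)=\lambda(1/n-\lambda)$, which is the renewal value. Consider a stationary irreducible continuous-time BMAP with $n$ phases, rate $\lambda$ and finite asymptotic variance $\sigma^2$. Counted in slots of length $\delta$, it belongs to $\mathcal M_n(\lambda\delta)$ and has asymptotic variance $\sigma^2\delta$ per slot. Letting $\delta\to0$ recovers the Erlang bound $\sigma^2\ge\lambda/n$.

At a fixed slot length, phases are far more effective. Rounding on $\Lambda=\frac1n\mathbb Z$ shows that $V_n(\lambda)\le1/(4n^2)$ for every $\lambda$, with equality at $\lambda=1/(2n)$. For a fixed rate, the decay depends on the arithmetic of $\lambda$. Recall that $\lambda$ is *badly approximable* if there is $c>0$ with $t\,|t\lambda-a|\ge c$ for all integers $t\ge1$ and $a$.

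**Corollary 2.** The sequence $n^3V_n(\lambda)$ stays between two positive constants if and only if $\lambda$ is badly approximable.

*Proof.* Let $\lambda$ be badly approximable. Then $c/q\le\varepsilon<1/q'$ and $c/q'\le\varepsilon'<1/q$. Hence $\min(q,q')>c\max(q,q')$. Since $\max(q,q')>n/2$, we get $qq'>cn^2/4$. By (6),
$$c^2\le n^3V_n(\lambda)<8/c .$$

If $\lambda$ is rational, then $V_n(\lambda)$ is eventually zero.

In the remaining case, the denominators $q_j$ of the continued-fraction convergents of $\lambda$ have unbounded ratios $q_{j+1}/q_j$. For $n=q_j$ with $j$ large, the Farey neighbours of $\lambda$ are the convergents with denominators $q_{j-1}$ and $q_j$. Thus $\varepsilon\varepsilon'<1/(q_jq_{j+1})$, and (6) gives $n^3V_n(\lambda)<2q_j/q_{j+1}$. $\square$

## Appendix A Proof of inequality (4)

The function $Q$ is non-increasing under inclusion. For a set $\mathcal S$ of cycles, let $\mathcal S_C$ consist of its members that are disjoint from $C$. Selecting $C$ excludes every other cycle that meets it, and is independent of the choices at the remaining vertices. Hence, for $C\notin\mathcal S$,
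$$Q(\mathcal S\cup\{C\})=Q(\mathcal S)-w_CQ(\mathcal S_C).\tag{11}$$

We argue by induction on $|\mathcal A\cup\mathcal B|$, the empty case being trivial. We may assume $Q(\mathcal A\cup\mathcal B)>0$, so that $Q$ is positive on all subsets of $\mathcal A\cup\mathcal B$.

Let $\mathcal S\subset\mathcal T\subset\mathcal A\cup\mathcal B$ and $C\in(\mathcal A\cup\mathcal B)\setminus\mathcal T$. The sets $\mathcal S$ and $\mathcal T_C$ have intersection $\mathcal S_C$, and their union is contained in $\mathcal T$. The induction hypothesis and monotonicity give $Q(\mathcal S_C)Q(\mathcal T)\le Q(\mathcal S)Q(\mathcal T_C)$. By (11),
$$\frac{Q(\mathcal T\cup\{C\})}{Q(\mathcal T)}\le\frac{Q(\mathcal S\cup\{C\})}{Q(\mathcal S)}.$$
Start from $\mathcal S=\mathcal A\cap\mathcal B$ and $\mathcal T=\mathcal B$, and add the members of $\mathcal A\setminus\mathcal B$ to both sets one at a time. The product of the resulting inequalities is (4).
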